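# Choosing the spectral risk after training: minimax rates for derivative-free learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what it costs to choose the spectral density after training, when a convex loss with finite second moment can be accessed only through noisy evaluations. Given $n\ge d^9$ evaluations and any convex parameter set in $\mathbb R^d$ that is compact with non-empty interior, we show that the minimax excess risk, taken simultaneously over all Lipschitz spectra, is of order $k^{-2}(\log n/n)^{2/(k+4)}$, where $k=\min\{d,\lceil\log n\rceil\}$. The constants do not depend on the dimension. In high dimension the rate is $1/\log^2 n$, and the lower bound persists when exact gradients are available.

## 1 Introduction

A spectral risk averages the quantiles of the loss against a non-decreasing density $\sigma$, called the spectrum [1]. The spectrum records how much the user cares about bad outcomes. Holland and Haress [7] stress that the choice of risk is a value judgement, and show that once a Lipschitz spectrum is fixed, noisy evaluations of a convex, possibly heavy-tailed loss suffice to minimize the risk at a polynomial rate. Value judgements, however, differ between users and are often revised after the experiments have ended.

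The procedure of [7] spends most of its budget estimating the whole loss distribution at each iterate. These estimates do not depend on $\sigma$; only the iterates do. This suggests a question: *can one run the experiments first and choose the spectrum afterwards?*

We show that the best achievable excess risk is, up to constants free of $n$ and $d$,
$$
r(n,d):=\frac1{k^2}\left(\frac{\log n}{n}\right)^{2/(k+4)},\qquad k:=\min\{d,\lceil\log n\rceil\}.\tag{1}
$$
Postponing the choice thus brings the curse of dimensionality into a convex problem, and the curse stops growing at dimension $\log n$. After some preliminaries (section 3), we give an elimination procedure that attains (1) (section 4), and then a matching lower bound (section 5). In high dimension, the lower bound holds even for a single spectrum that is fixed in advance and hidden from the learner.

## 2 Related work

**Spectral risks in machine learning.** Algorithms for a given risk include those of [7, 13], and the bandit method of Cardoso and Xu [4]. Khim et al. [10] prove uniform convergence for spectral risks, and Leqi et al. [12] obtain it simultaneously over a large class of risks. Their results allow the risk to be chosen late, provided the sample is stored and the loss can be re-evaluated at new parameters. We consider a learner that has no further access to the loss.

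**Deferring the objective.** Our protocol is analogous to reward-free exploration in reinforcement learning [8]. Small sets of solutions that approximately minimize every ordered norm of a known cost vector are studied in [6]. For a single convex function of one variable, Simchowitz et al. [16] characterize active estimation in the supremum norm up to logarithmic factors. We know of no earlier minimax rate for the present problem.

**Tools.** We use the convex coverings of Arya, da Fonseca and Mount [2], which follow work of Naszódi, Nazarov and Ryabogin [14]. The idea of turning a leave-one-out bound into a halving procedure is taken from the inference dimension of Kane et al. [9]. Lemma 3 adapts the coding argument of Kolmogorov and Tikhomirov [11], and the testing arguments in the lower bound are standard [17].

## 3 Preliminaries

### 3.1 Setup

Let $\mathcal W\subset\mathbb R^d$ be a convex body, and put $\mathcal C:=\mathcal W+(\mathcal W-\mathcal W)$. A *problem* consists of random data $Z$ and a loss $L(w;z)$ that is convex in $w\in\mathcal C$, with
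$$
\mathbf E\,L(w;Z)^2\le1\quad\text{for all }w\in\mathcal C .
$$
When $\mathcal W$ has diameter at most one, $\mathcal C$ lies inside the enlarged domain used in [7].

Fix $\lambda>0$, and let $\Sigma$ be the set of non-decreasing $\lambda$-Lipschitz densities on $[0,1]$. Writing $\mathrm{VaR}_u(w)$ for the $u$-quantile of $L(w;Z)$, define
$$
R_\sigma(w):=\int_0^1\mathrm{VaR}_u(w)\,\sigma(u)\,du,\qquad R^*_\sigma:=\min_{\mathcal W}R_\sigma .
$$
A *learner* adaptively chooses $w_1,\dots,w_n\in\mathcal C$ and observes $L(w_t;Z_t)$, where the $Z_t$ are independent copies of $Z$. It then returns a map $\widehat w:\Sigma\to\mathcal W$. The quantity of interest is
$$
\mathcal E(n):=\inf_{\text{learners}}\ \sup_{\text{problems}}\ \mathbf E\,\sup_{\sigma\in\Sigma}\big[R_\sigma(\widehat w(\sigma))-R^*_\sigma\big].
$$
Throughout, $c$ and $C$ are positive constants that depend only on $\lambda$ and may change from line to line. We write $|\cdot|$ for both volume and cardinality.

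### 3.2 Basic properties

Let $\mathcal F$ be the class of convex functions $\mathcal C\to[-1,1]$. Convexity along the segment $[w-y,w+y]$ gives
$$
|g(w+ty)-g(w)|\le2t\qquad(g\in\mathcal F,\ w\in\mathcal W,\ y\in\mathcal W-\mathcal W,\ 0\le t\le1).\tag{2}
$$
Let $\mu$ be the average of the point mass at $0$ and Lebesgue measure on $[0,1]$. Set
$$
T_\beta(w):=\int_\beta^1\mathrm{VaR}_u(w)\,du,\qquad\Psi:=\int T_\beta\,\mu(d\beta),\qquad\Lambda:=2\max\{1,\lambda\}.
$$

**Lemma 1.** *The functions $T_\beta$ and $\Psi$ belong to $\mathcal F$. For each $\sigma\in\Sigma$ we have $R_\sigma=\int a_\sigma(\beta)T_\beta\,\mu(d\beta)$ with $0\le a_\sigma\le\Lambda$. Hence $R_\sigma/\Lambda\in\mathcal F$, and $\Lambda\Psi-R_\sigma$ is convex.*

*Proof.* We have $T_\beta=(1-\beta)\mathrm{CVaR}_\beta$, which is convex [15], and $|T_\beta|\le\mathbf E|L|\le1$. Fubini's theorem gives the representation, with $a_\sigma(0)=2\sigma(0)$ and $a_\sigma=2\sigma'$ on $(0,1]$. ∎

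The next three lemmas are proved in appendix A.1.

**Lemma 2.** *Let $\xi,\delta\in(0,1/2]$. From $C\xi^{-2}\log(1/(\xi\delta))$ evaluations at $w$, one can compute estimates satisfying $\sup_\beta|\widehat T_\beta(w)-T_\beta(w)|\le\xi$ with probability at least $1-\delta$.*

We call this operation a *probe* of accuracy $\xi$. An accurate probe gives $\Psi(w)$ to within $\xi$ and every $R_\sigma(w)$ to within $\Lambda\xi$. We analyze procedures as if each inaccurate probe were replaced by an accurate one, and account for the difference by a union bound at the end.

**Lemma 3.** *For $0<\eta\le1$, there is a set $\mathcal N_\eta\subset\Sigma$ with $|\mathcal N_\eta|\le\exp(C/\sqrt\eta)$, and a partition $(\Sigma_\tau)_{\tau\in\mathcal N_\eta}$ of $\Sigma$, such that $|R_\sigma-R_\tau|\le\eta$ for all $\sigma\in\Sigma_\tau$ and all problems.*

**Lemma 4.** *Let $\tau\in\Sigma$, $0<\eta\le1$ and $0<\delta\le1/2$. With $Cd^4\eta^{-4}\log(1/\delta)$ probes of accuracy $\xi\le c\eta^2d^{-2}$, one can find $w_0\in\mathcal W$ such that $R_\tau(w_0)\le R^*_\tau+\eta$ with probability at least $1-\delta$.*

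Call a convex body $E\subset\mathbb R^m$ *centered* if $|E\cap(-E)|\ge32^{-m}|E|$.

**Lemma 5** (Arya, da Fonseca and Mount [2]). *Let $E\subset\mathbb R^m$ be centered, with $m\ge2$, and let $0<a\le1$. Then $E$ is covered by at most $C^ma^{-(m-1)/2}$ sets $x_j+Y_j$, where each $Y_j=-Y_j$ is a convex body and $x_j+3Y_j\subseteq(1+a)E$.*

The result in [2] is stated for well-centered bodies, meaning that $|E||E^\circ|$ is at most $2^{O(m)}$ times its value for a ball. Centered bodies satisfy this by the Blaschke–Santaló inequality for $E\cap(-E)$.

Finally, every convex body $Q\subset\mathbb R^d$ has a point $q$, which we call a *center*, with
$$
|(Q-q)\cap(q-Q)|\ge2^{-d}|Q|.
$$
Indeed, the average of the left side over $q\in Q$ equals the right side.

## 4 Guarantees for all spectra at once

**Building blocks.** The first block turns an approximation of the single function $\Psi$ into a set of candidates for every spectrum.

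**Lemma 6.** *For $g\in\mathcal F$ and $\gamma,\theta\in(0,1]$, there is a set $X(g,\gamma,\theta)\subset\mathcal W$ of size at most $(C/\theta)^{d+1}\gamma^{-d/2}$ with the following properties.*

1. *If $h_1,h_2\in\mathcal F$ are within $\gamma$ of $g$ on $\mathcal W$, and within $\zeta$ of each other on this set, then $|h_1-h_2|\le\zeta+22\theta\gamma$ on $\mathcal W$.*
2. *If $|\Psi-g|\le\gamma$ on $\mathcal W$, then for each $\sigma\in\Sigma$ the set contains a point with $R_\sigma\le R^*_\sigma+24\Lambda\theta\gamma$.*

The second block locates the near-minimizers of one risk.

**Lemma 7.** *Let $\eta=d^{-2}$, and suppose we are given $w_0\in\mathcal W$ with $R_\tau(w_0)\le R^*_\tau+\eta$. With $C^d$ probes of accuracy $\eta/(4\Lambda)$, one can find a set $D\subset\mathcal W$ of size at most $C^d$ and a center $q$ of the convex body $Q=\operatorname{conv}D$, such that*
$$
\max_QR_\tau\le R^*_\tau+7\eta,\qquad\{w\in\mathcal W:R_\tau(w)\le R^*_\tau+3\eta\}\subseteq K:=q+4(Q-q).
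$$

**Learning algorithm.** Given a collection of probes, consider all $g\in\mathcal F$ that are within $\xi$ of $\widehat T_\beta$ at every probed point. Let $\overline T_\beta$ and $\underline T_\beta$ be their pointwise supremum and infimum. Then
$$
\underline R_\sigma:=\int a_\sigma\underline T_\beta\,d\mu\ \le\ R_\sigma\ \le\ \overline R_\sigma:=\int a_\sigma\overline T_\beta\,d\mu ,
$$
and further probes can only tighten these bounds. For a target accuracy $\epsilon$, we say that $w$ is *dismissed* for $\tau$ if
$$
\min_{\mathcal W}\overline R_\sigma\le\underline R_\sigma(w)+24\Lambda\epsilon\quad\text{for all }\sigma\in\Sigma_\tau.\tag{3}
$$
In words, the data already certify an answer nearly as good as $w$ for each spectrum in $\Sigma_\tau$. Below, $C_1$ is a sufficiently large constant depending on $\lambda$.

> **Algorithm 1: elimination before the spectrum is known.**
>
> **Input:** $\rho\in(0,1/4]$. Put $\eta=d^{-2}$ and $\epsilon=\rho\eta$. All probes have accuracy $\xi=c\rho d^{-6}$, with $c$ sufficiently small.
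>
> 1. Set $g=0$. For $\gamma=1,\frac12,\frac14,\dots$, while $\gamma>\rho$, probe $X(g,\gamma,1/100)$ and replace $g$ by a member of $\mathcal F$ that is within $\gamma$ of $g$ on $\mathcal W$ and within $\xi$ of the estimated $\Psi$ at these points.
> 2. Put $X=X(g,\rho,\eta/(24\Lambda))$. If $d\le2$, probe $X$ and return.
> 3. For each $\tau\in\mathcal N_\eta$:
>    - Obtain $D,q,K$ from Lemmas 4 and 7, probe $D$, and set $X_\tau=X\cap K$.
>    - Repeat $\lceil C_1d\log d\rceil$ times, or until $X_\tau$ is empty: draw $\lceil C_1^d\rho^{-d/2}\rceil$ independent uniform points $w\in X_\tau$, probe each $(1-\rho)w+\rho q$, and delete all dismissed points from $X_\tau$.
> 4. If $\sum_\tau|X_\tau|\le\rho^{-d/2}$, probe all remaining points.
>
> **Return:** $\widehat w(\sigma)\in\arg\min_{\mathcal W}\overline R_\sigma$.

**Theorem 8** (Simultaneous excess risk bound). *There is a constant $A\ge1$, depending only on $\lambda$, such that Algorithm 1 can be run with at most $A^{d+4}\rho^{-(d+4)/2}\log(1/\rho)$ evaluations and satisfies*
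$$
\mathbf E\,\sup_{\sigma\in\Sigma}\big[R_\sigma(\widehat w(\sigma))-R^*_\sigma\big]\le C\rho/d^2 .
$$
*Moreover, $\mathcal E(n)\le C\,r(n,d)$ whenever $n\ge\max\{3,d^9\}$.*

The proofs for this section are in appendix A.2. The main difficulty is the factor $d^{-2}$. The first stage alone gives the rate $(\log n/n)^{2/(d+4)}$, which is vacuous when $d\approx\log n$. For each level $\beta$, a set of $C^d\rho^{-d/2}$ probes determines $T_\beta$ well enough to gain the extra factor, but this set depends on $\beta$, and there is a continuum of levels. We avoid a union over levels by bounding a total leave-one-out error, which can be integrated in $\beta$.

## 5 Lower bounds

Split the bulk of the loss distribution into $k$ bands of quantiles, and let each of $k$ coordinates reshape one band by an amount of order $1/k$. A Lipschitz spectrum can also vary by order $1/k$ on each band, independently across bands. The choice of spectrum then adds an arbitrary linear function of size $k^{-2}$ to the objective, and can place the minimizer anywhere in a $k$-dimensional cube. The learner must therefore explore the whole cube. Appendix A.3 makes this precise.

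**Theorem 9.** *Let $n\ge3$, and let $k\le d$ be any positive integer.*

1. *We have $\mathcal E(n)\ge ck^{-2}(\log n/n)^{2/(k+4)}$.*
2. *For every learner, there are a problem and a fixed $\sigma\in\Sigma$ with $\mathbf E[R_\sigma(\widehat w(\sigma))-R^*_\sigma]\ge ck^{-2}n^{-2/(k+4)}$.*
3. *Suppose the law of $Z$ is known, and each query at $w$ reveals the germ of $L(\cdot\,;z)$ at $w$ for every $z$. Then statement 2 holds with the bound $ck^{-2}n^{-2/k}$.*

Theorems 8 and 9 together determine the rate.

**Corollary 10** (Minimax rate). *For every $d\ge1$, every convex body $\mathcal W\subset\mathbb R^d$ and every $n\ge\max\{3,d^9\}$,*
$$
c\,r(n,d)\le\mathcal E(n)\le C\,r(n,d).
$$

**Sample complexity.** For fixed $d$, excess risk $\epsilon$ requires $\Theta(\epsilon^{-2-d/2}\log(1/\epsilon))$ evaluations. For small $\epsilon$ and $d\ge\epsilon^{-1/2}$, the required number lies between $\exp(c/\sqrt\epsilon)$ and $\max\{d^9,\exp(C/\sqrt\epsilon)\}$.

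**Comparison with existing methods.** For a known spectrum, [7] obtains sample complexity $O(\epsilon^{-8})$. Passing probes to a solver for approximately convex functions [3] gives $\operatorname{poly}(d)\,\epsilon^{-2}$, up to logarithms. The cost of postponing the choice is therefore superpolynomial. For a postponed choice, direct use of existing tools is suboptimal. Estimating the loss distribution on a uniform grid gives $(\log n/n)^{1/(d+2)}$, and optimizing separately over a supremum-norm net of densities gives $1/\log n$.

*Remark 11 (First-order information).* When $d\ge\lceil\log n\rceil$, taking $k=\lceil\log n\rceil$ makes all three bounds in Theorem 9 of order $1/\log^2n$. The third covers gradient-based training, including the fast variant in [7].

## 6 Concluding remarks

We have determined the excess risk incurred when a Lipschitz spectrum is chosen after derivative-free training, assuming only convexity and a second moment bound. The results concern the number of evaluations, and we make no claim that Algorithm 1 is computationally efficient. We have not optimized the condition $n\ge d^9$ or the dependence on $\lambda$. For a single hidden spectrum, our upper and lower bounds differ by the factor $(\log n)^{2/(k+4)}$, which is bounded once $d\ge\log\log n$. It would be useful to know how the rate changes when a small number of evaluations is allowed after the spectrum is announced.

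## A Detailed proofs

### A.1 Proofs from section 3

*Proof of Lemma 2.* By [15], $T_\beta(w)=\inf_t\{(1-\beta)t+\mathbf E(L-t)_+\}$, where $L=L(w;Z)$. The expression in braces is $1$-Lipschitz in $t$. Since $\mathbf E(|L|-t)_+\le1/(4t)$ for $t>0$, restricting to $|t|\le1/\xi$ raises the infimum by at most $\xi/4$. Restricting further to a grid of mesh $\xi/4$ costs another $\xi/4$.

Each $(L-t)_+$ has variance at most one. Median-of-means estimates and a union bound therefore give all the expectations on the grid to within $\xi/4$, using the stated number of evaluations. We spend the last $\xi/4$ on rounding, so that $\beta\mapsto\widehat T_\beta(w)$ is one of finitely many step functions. ∎

*Proof of Lemma 3.* Let $S_\sigma(u)=\int_0^u\sigma$, and let $F$ be the distribution function of the loss. Since $R_\sigma$ is the mean of the distribution $S_\sigma\circ F$,
$$
R_\sigma-R_\tau=\int_{\mathbb R}(S_\tau-S_\sigma)(F(t))\,dt.\tag{4}
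$$
For $0\le i\le m$, put $u_i=i^2/(2m^2)$ and $u_{2m-i}=1-u_i$. Consecutive gaps $h_i=u_i-u_{i-1}$ have ratios in $[1/3,3]$.

Encode $\sigma$ by the integers $\lfloor S_\sigma(u_i)/h_i^2\rfloor$, for $0<i<2m$. The first takes at most $2m^2+1$ values. Because $S_\sigma(0)=0$ and $0\le S_\sigma''\le\lambda$, linear extrapolation from the two preceding nodes leaves at most $C$ possibilities for each later integer. Hence there are at most $C^m$ codes.

Suppose $\sigma$ and $\tau$ share a code. Interpolation gives $|S_\sigma-S_\tau|\le Ch_i^2$ on $[u_{i-1},u_i]$, and $h_i^2\le5u_{i-1}/m^2$ for $2\le i\le m$. On $[0,u_1]$ the difference is at most $Ch_1u$, because it vanishes at zero. The same reasoning applies from the right endpoint, so
$$
|S_\sigma(u)-S_\tau(u)|\le Cm^{-2}\min\{u,1-u\}.
$$
Since $\int\min\{F,1-F\}\le\mathbf E|L|\le1$, equation (4) gives $|R_\sigma-R_\tau|\le Cm^{-2}$. Take $m=\lceil C/\sqrt\eta\rceil$ and one spectrum per code. ∎

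*Proof of Lemma 4.* We use the smoothing method of [5], as in [7]. By John's theorem, we may assume $B\subseteq\mathcal W\subseteq dB$, where $B$ is the unit ball. For $w\in(1-\gamma)\mathcal W$, let $f(w)$ be the average of $R_\tau$ over $w+\gamma B$. Convexity gives $f\ge R_\tau$ and $\min f\le R^*_\tau+2\Lambda\gamma$.

For $U$ uniform on the unit sphere, $(d/\gamma)R_\tau(w+\gamma U)U$ has mean $\nabla f(w)$ [5]. Replacing $R_\tau$ by its probe estimate gives a vector of norm at most $2\Lambda d/\gamma$ and bias at most $\Lambda\xi d/\gamma$. After $J$ steps, averaged projected gradient descent thus has expected excess $R_\tau$-risk at most
$$
2\Lambda\gamma+\frac{2\Lambda d^2}{\gamma}\left(\frac2{\sqrt J}+\xi\right).
$$
This is at most $\eta/8$ for $\gamma=\eta/(32\Lambda)$, $J=\lceil Cd^4\eta^{-4}\rceil$ and the stated $\xi$.

By Markov's inequality, with probability at least $1-\delta$, one of $\lceil\log_2(1/\delta)\rceil$ runs has excess at most $\eta/4$. Probe the outputs, select the best, and round it to a fixed, sufficiently fine finite subset of $\mathcal W$ using (2). ∎

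Because of the rounding in these proofs, all other choices in Algorithm 1 depend on finitely many possible histories, so no measurability issue arises.

### A.2 Proofs from section 4

*Proof of Lemma 6.* Let $q$ be a center of $\mathcal W$, and put $E=\{(x,t):x\in\mathcal W,\ g(x)\le t\le3\}$. Take $(q,2)$ as the origin for dilations and reflections. Since $\mathcal W\times[1,3]\subseteq E\subseteq\mathcal W\times[-1,3]$, the body $E$ is centered.

Apply Lemma 5 with $a=\gamma$. In each $x_j+Y_j$, choose a maximal family of points of the graph of $g$ over $\mathcal W$ whose pairwise $Y_j$-distances exceed $\theta$. Each family has at most $(3/\theta)^{d+1}$ members. Their projections to $\mathbb R^d$ form $X(g,\gamma,\theta)$.

Fix $w\in\mathcal W$, and let $p=(w,g(w))$ lie in $x_j+Y_j$. Some chosen point $p'$ satisfies $p'-p\in\theta Y_j$. Write its projection as $w+\theta y$. Both points $p\pm(p'-p)/\theta$ lie in $(1+\gamma)E$.

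Any point $(x,t)$ of $(1+\gamma)E$ has $x=z+\gamma(z-q)$ for some $z\in\mathcal W$, with $t\ge g(z)-3\gamma\ge g(x)-5\gamma$ by (2). Hence
$$
g(w+y)+g(w-y)-2g(w)\le10\gamma.\tag{5}
$$
If $h\in\mathcal F$ is within $\gamma$ of $g$ on $\mathcal W$, then (2) shows that it is within $5\gamma$ of $g$ at $w\pm y$. By convexity,
$$
g(w)-g(w-y)-6\gamma\le\frac{h(w+\theta y)-h(w)}{\theta}\le g(w+y)-g(w)+6\gamma .
$$
This interval does not depend on $h$, and has length at most $22\gamma$ by (5). The first claim follows.

For the second claim, let $w$ minimize $R_\sigma$ on $\mathcal W$. The second difference of $\Psi$ at $w$ along $y$ is at most $22\gamma$. By Lemma 1, that of $R_\sigma$ is at most $22\Lambda\gamma$. Also $R_\sigma(w-y)\ge R^*_\sigma-2\Lambda\gamma$ by (2). Therefore $R_\sigma(w+y)\le R^*_\sigma+24\Lambda\gamma$, and convexity gives the claim at $w+\theta y$. ∎

*Proof of Lemma 7.* Write $f=R_\tau$ and $f^*=R^*_\tau$. Probes give estimates $\widehat f$ with error at most $\eta/4$. Put $h=\widehat f(w_0)+5\eta$, so that $f^*+4\eta\le h\le f^*+7\eta$.

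Initially, let $D$ consist of $w_0$ and the vertices of a largest simplex in $w_0+\frac{\eta}{2\Lambda}(\mathcal W-w_0)$. Then $f\le h$ on $Q$. Also $|Q|\ge(\eta/(2\Lambda d))^d|\mathcal W|$, because a convex body is contained in a translate of $-d$ times its largest simplex.

In each round, move the origin to a center of $Q$. Put $M=Q\cap(-Q)$, and let $\|\cdot\|_Q$ be the gauge of $Q$. Choose a maximal subset of $4Q$ whose pairwise differences lie outside $M/2$. By volume comparison it has at most $34^d$ points. Probe those in $\mathcal W$. If one of them satisfies
$$
\widehat f(x)\le h-\eta/4\quad\text{and}\quad\|x\|_Q\ge3/2,\tag{6}
$$
add it to $D$ and start a new round. Otherwise stop.

The bound $f\le h$ on $Q$ is preserved. The new hull contains $\frac56x+\frac16M$, on which the old gauge is at least $\frac54-\frac16>1$. Each addition thus multiplies $|Q|$ by at least $1+12^{-d}$, so there are at most $C^d$ rounds.

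Suppose that at termination some $w\in\mathcal W\setminus4Q$ has $f(w)\le f^*+3\eta$. The segment $[w_0,w]$ contains a point $y$ with $\|y\|_Q=4$ and $f(y)\le f^*+3\eta\le h-\eta$. By maximality, one of the chosen points has the form $x=(y+z)/2$ with $z\in M$. Then $x\in\mathcal W$, $\|x\|_Q\ge3/2$ and $f(x)\le h-\eta/2$. So $x$ satisfies (6), a contradiction. ∎

*Proof of Theorem 8.* We first show that a few points suffice to predict one convex function on a finite set. We then integrate over $\beta$ to show that most candidates are dismissed. Given a point $q$, write $x^\gamma:=(1-\gamma)x+\gamma q$.

**Step 1: compression for one function.** Let $f\in\mathcal F$, let $S\subset\mathcal W$ be finite, and put
$$
E=\operatorname{conv}\{(x,f(x)),\,(x,5):x\in S\}.
$$
Suppose that $E-(q,b)$ is centered and that $(q,b-\eta)\in E$. We claim that for each $0<\gamma\le1/2$, there is $S_\gamma\subseteq S$ with $|S_\gamma|\le C^d\gamma^{-d/2}$ and the following property. If $g\in\mathcal F$ is within $\gamma\eta/8$ of $f$ on $S_\gamma$, then for every $v\in S$,
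$$
g(v^\gamma)\le(1-\gamma)f(v)+\gamma b,\tag{7}
$$
$$
f(v)\le(1-\gamma)g(z)+\gamma b\quad\text{whenever }z\in\mathcal C\text{ and }z^\gamma=v.\tag{8}
$$

Move the origin to $(q,b)$ and apply Lemma 5 with $a=\gamma/8$. From each covering set, select one generator of the form $(x,f(x))$ and one of the form $(x,5)$, when they exist. Let $S_\gamma$ consist of their projections. For any two points $p,p'$ of the same covering set,
$$
2p-p'\in(1+a)E.\tag{9}
$$
If a generator $p$ maximizes a linear functional $u$ on $E$, and $p'$ is selected from the same covering set, then (9) gives $u(p')\ge(1-a)u(p)$. Hence the hull of the selected points contains $(1-a)E$.

Let $G$ be the epigraph of $g$, and let $e$ be the upward unit vector. The selected points lie in $G$ after translation by $a\eta e$. Since $-\eta e\in E$, we obtain
$$
G\supseteq(1-a)E+a\eta e\supseteq(1-2a)E.\tag{10}
$$
This implies (7).

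For (8), let $p$ be the generator $(v,f(v))$, and let $p'$ be the selected generator of the same form in a covering set containing $p$. The point $p'-a\eta e$ is on or below the graph of $g$, so its $G$-gauge is at least one. By (10) and subadditivity, $\|p'\|_G\ge1-a/(1-2a)$. Using (9) and (10),
$$
\|p\|_G\ge2\|p'\|_G-\|2p'-p\|_G\ge\frac{1-7a}{1-2a}>1-\gamma .
$$
Thus $p/(1-\gamma)\notin G$, which gives (8).

**Step 2: choosing the heights.** Fix $\tau$, with $D,Q,q,K$ from Lemma 7, and put $M=(Q-q)\cap(q-Q)$. Let $\widetilde T_\beta$ be the largest convex function on $Q$ that is at most $T_\beta$ on $D$. Define
$$
b_\beta:=\eta+\frac1{|M|}\int_M\widetilde T_\beta(q+y)\,dy\ \in[-1,2].
$$
We check that Step 1 applies to $f=T_\beta$ and $b=b_\beta$, for every finite $S$ with $D\subseteq S\subset\mathcal W\cap K$.

Jensen's inequality gives $(q,b_\beta-\eta)\in E$. Next, intersect $E$ with its reflection through $(q,b_\beta)$. For $y\in M$, the fiber of this intersection over $q+y$ has length at least
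$$
2b_\beta-\widetilde T_\beta(q+y)-\widetilde T_\beta(q-y).
$$
The intersection therefore has volume at least $2\eta|M|$, while $|E|\le6|K|\le6\cdot8^d|M|$. Since $\eta\ge4^{-d}$, the body $E-(q,b_\beta)$ is centered.

For $\sigma\in\Sigma_\tau$, the function $\int a_\sigma\widetilde T_\beta\,d\mu$ is convex on $Q$ and at most $R_\sigma$ on $D$. Lemmas 3 and 7 then give
$$
\int a_\sigma b_\beta\,d\mu\le\max_DR_\sigma+\Lambda\eta\le R^*_\sigma+(9+\Lambda)\eta.\tag{11}
$$

**Step 3: a leave-one-out bound.** Let $d\ge3$, and take any list $w_1,\dots,w_N\in\mathcal W\cap K$. Put $v_j=w_j^\rho$ and $S^{(j)}=D\cup\{v_i:i\ne j\}$. Call $j$ *exceptional* if some accurate outcome of probes at $S^{(j)}$ fails to dismiss $w_j$. We claim that at most $C^d\rho^{-d/2}$ indices are exceptional.

For each exceptional $j$, fix such an outcome. Using its envelopes and $\rho'=1-(1-\rho)^2$, define
$$
\Gamma_j(\beta):=\overline T_\beta(v_j^\rho)-(1-\rho')\underline T_\beta(w_j)-\rho'b_\beta\ \le2 .
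$$
Then
$$
\int\Gamma_j(\beta)_+\,\mu(d\beta)>\epsilon.\tag{12}
$$
To see this, suppose otherwise, and let $m=\min_{\mathcal W}\overline R_\sigma\ge R^*_\sigma$ for any $\sigma\in\Sigma_\tau$. By (11),
$$
m\le\overline R_\sigma(v_j^\rho)\le(1-\rho')\underline R_\sigma(w_j)+\rho'\big(m+(9+\Lambda)\eta\big)+\Lambda\epsilon .
$$
Since $\rho'\le2\rho\le1/2$, this gives $m\le\underline R_\sigma(w_j)+(36+6\Lambda)\epsilon$. As $\Lambda\ge2$, condition (3) holds, contrary to the choice of outcome.

Now fix $\beta$ and $\gamma\in[\rho,1/2]$, and apply Step 1 to $f=T_\beta$ and $S=D\cup\{v_1,\dots,v_N\}$. All but at most $|S_\gamma|$ indices satisfy $S_\gamma\subseteq S^{(j)}$. For these indices, every $g$ entering the envelopes is within $2\xi\le\gamma\eta/8$ of $f$ on $S_\gamma$, so (7) and (8) apply. We draw two conclusions.

First, when $\gamma=\rho$, inequality (7) at $v_j$ and inequality (8) with $z=w_j$ give $\Gamma_j(\beta)\le0$.

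Second, for general $\gamma$, apply (8) with $z=v_j+\frac{\gamma}{1-\gamma}(v_j-q)$. Together with (7) and (2), this gives $|g(v_j)-f(v_j)|\le5\gamma$. Both envelopes inherit (2), so
$$
\Gamma_j(\beta)\le\overline T_\beta(v_j)-\underline T_\beta(v_j)+4\rho+2\rho'\le18\gamma .
$$

Thus at most $C^d\rho^{-d/2}$ indices have $\Gamma_j(\beta)>0$, and at most $C^d\gamma^{-d/2}$ have $\Gamma_j(\beta)>18\gamma$. Integrating these counts, and using $d\ge3$,
$$
\sum_j\Gamma_j(\beta)_+\le18C^d\left(\rho^{1-d/2}+\int_\rho^\infty\gamma^{-d/2}\,d\gamma\right)\le54C^d\rho^{1-d/2}.
$$
Integrate over $\beta$ and compare with (12). Since $\epsilon=\rho d^{-2}$, the claim follows after enlarging $C$.

**Step 4: accuracy of the algorithm.** The first stage maintains $|g-\Psi|\le\gamma$ on $\mathcal W$. Indeed, $\Psi$ is an admissible update, and by Lemma 6 any admissible update has error at most $2\xi+0.22\gamma\le\gamma/2$. At the end of this stage, $|g-\Psi|\le\rho$. By Lemma 6, for each $\sigma$ the last probed set contains a point of excess risk at most $\Lambda\rho$, and $X$ contains a point of excess risk at most $\epsilon$. Moreover,
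$$
|X|\le(Cd^2)^{d+1}\rho^{-d/2}.
$$
At a probed point, $\overline R_\sigma\le R_\sigma+2\Lambda\xi$. This settles the case $d\le2$. It also shows, for every $d$, that the output has excess risk at most $C\rho$ whatever happens in the later stages.

Let $d\ge3$, and run Lemma 4 with $\delta=\epsilon/|\mathcal N_\eta|$, where $|\mathcal N_\eta|\le C^d$. Consider a round of elimination for a spectrum $\tau$ whose run succeeded. Condition on the past, and append one more uniform draw from $X_\tau$ to the sample. By exchangeability and Step 3, the extra index is exceptional with probability at most $1/2$, provided $C_1$ is large. So each round at least halves the expected size of $X_\tau$.

After $\lceil C_1d\log d\rceil$ rounds, the expected total size of these sets is at most $\eta\rho^{-d/2}$. By Markov's inequality, with probability at least $1-\epsilon-\eta$, all runs succeed and every surviving point is probed.

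On this event, take $\sigma\in\Sigma_\tau$ and $w\in X$ with $R_\sigma(w)\le R^*_\sigma+\epsilon$. Then $R_\tau(w)\le R^*_\tau+3\eta$, so $w\in K$. Hence $w$ was either dismissed or probed, and in both cases
$$
R_\sigma(\widehat w(\sigma))\le\min_{\mathcal W}\overline R_\sigma\le R^*_\sigma+C\epsilon .
$$
The complementary event contributes at most $(\epsilon+\eta)C\rho\le C\epsilon$ to the expectation.

**Step 5: counting evaluations.** The algorithm makes at most $C^d\rho^{-d/2}$ probes. Give each one failure probability $\epsilon$ divided by this bound. If the bound would be exceeded, or the data admit no consistent function, stop and return an arbitrary map. Inaccurate probes then add at most $2\Lambda\epsilon$ to the expected excess risk. By Lemma 2, each probe uses at most $C^d\rho^{-2}\log(1/\rho)$ evaluations. This proves the first assertion.

**Step 6: the bound in terms of $n$.** We first show that $\mathcal E(n)\le C/\log^2n$ for $n\ge d^9$. Since the risks are bounded, we may assume that $n$ exceeds a constant. Take $\eta=C/\log^2n$, with $C$ large enough that $|\mathcal N_\eta|\le n^{1/10}$. Apply Lemma 4 to each $\tau\in\mathcal N_\eta$, giving every run and every probe failure probability $n^{-2}$. The number of evaluations is at most
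$$
Cn^{1/10}d^8\log^{18}n\le Cn^{89/90}\log^{18}n\le n .
$$
Answer each $\sigma\in\Sigma_\tau$ with the point found for $\tau$. The expected worst-case excess risk is at most $3\eta+C/n$, as required.

Now put $\rho=A^2(\log n/n)^{2/(d+4)}$. If $d\le\lceil\log n\rceil$ and $\rho\le1/4$, then Algorithm 1 uses at most $n$ evaluations and achieves $C\,r(n,d)$. In every other case $r(n,d)\ge c/\log^2n$, and the preceding bound applies. ∎

### A.3 Proofs from section 5

*Proof of Theorem 9.* Project $\mathcal W$ onto $k$ coordinates and apply John's theorem. This gives an affine map $\pi:\mathbb R^d\to\mathbb R^k$ such that $\pi(\mathcal W)\supseteq[-1,1]^k$ and $\|\pi(w)\|\le3k^{3/2}$ on $\mathcal C$. We write $x=\pi(w)$.

**Step 1: the spectra.** Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Fix a non-zero smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $|\psi'|\le1/2$. Then $|\psi|\le1/4$. The functions
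$$
\psi_j(z)=k^{-1}\psi(kz-j+1),\qquad1\le j\le k,
$$
have disjoint supports in $(0,1)$.

Put $\lambda_0=\min\{\lambda,1\}$, $\alpha=\lambda_0/26$ and $\sigma_0(u)=1+\frac{\lambda_0}2(u-\frac12)$. For $s\in[-1,1]^k$, define
$$
\sigma_s(\Phi(z))=\sigma_0(\Phi(z))-\alpha\sum_js_j\frac{\psi_j(z)}{\phi(z)} .
$$
As a function of $u=\Phi(z)$, the perturbation integrates to zero and vanishes near the endpoints. Its derivative is bounded by $\alpha\max_j|\psi_j'+z\psi_j|/\phi^2\le13\alpha=\lambda_0/2$. Hence $\sigma_s\in\Sigma$.

**Step 2: the losses.** Fix $0<t\le1$ and put $r=t\sqrt k/9$. Let $\mathcal S$ be a maximal subset of $[-\frac12,\frac12]^k$ with pairwise distances greater than $2r$. The balls of radius $2r$ around its points cover this cube, and the unit ball has volume at most $(18/k)^{k/2}$. Therefore
$$
N:=|\mathcal S|\ge t^{-k}.
$$
Let $e=k^{-1/2}(1,\dots,1)$ and $b(y)=\frac1{20}\langle e,y\rangle(1-\|y\|^2)_+^3$. This function is twice continuously differentiable, with $|b|\le1/20$ and $\|\nabla^2b\|_{\mathrm{op}}\le1$. For $\theta\in\{-1,1\}^{\mathcal S}$, set
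$$
B_\theta(x)=\sum_{s\in\mathcal S}\theta_sr^2\,b\!\left(\frac{x-s}r\right),\qquad H_x(z)=z+\sum_jx_j\psi_j(z).
$$
Let $\kappa=\alpha k^{-3}\int\psi^2$ and $\ell(x)=\mathbf E[\sigma_0(\Phi(Z))(H_x(Z)-Z)]$, and define the loss by
$$
3L_\theta(w;z)=H_x(z)-\ell(x)+\kappa\left[\tfrac12\|x\|^2+B_\theta(x)\right].
$$
The summands of $B_\theta$ have disjoint supports, so $L_\theta$ is convex in $w$. On $\mathcal C$, the variable $H_x(Z)-Z$ has $L^2$ norm at most $3/4$, we have $|\ell|\le15/16$, and the last term is at most $1/50$ in absolute value. Thus $\mathbf EL_\theta^2\le1$.

**Step 3: each spectrum tests one sign.** By the Hardy–Littlewood rearrangement inequality, $R_\sigma(w)\ge\mathbf E[\sigma(\Phi(Z))L_\theta(w;Z)]$, with equality when the loss increases in $Z$. For $x\in[-1,1]^k$ we have $H_x'\in[\frac12,\frac32]$, so equality holds there. Since $\alpha\int\psi_j^2=\kappa$, we obtain
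$$
3R_{\sigma_s}(w)\ge m_s+\kappa\left[\tfrac12\|x-s\|^2+B_\theta(x)\right],\tag{13}
$$
with equality on $[-1,1]^k$, where $m_s$ does not depend on $w$.

Let $s\in\mathcal S$. If $\theta_s\langle e,x-s\rangle\ge0$, the bracket in (13) is non-negative: inside the ball of radius $r$ about $s$ both terms are non-negative, and outside it the sum is at least $r^2/2-r^2/20$. On the other hand, the point $x=s-\theta_sre/20$ lies in $[-1,1]^k$, and there the bracket is at most $-r^2/1000$.

Define $\widehat\theta_s=-\operatorname{sign}\langle e,\pi(\widehat w(\sigma_s))-s\rangle$, breaking ties arbitrarily. We have shown that
$$
\widehat\theta_s\ne\theta_s\quad\Longrightarrow\quad R_{\sigma_s}(\widehat w(\sigma_s))-R^*_{\sigma_s}\ge\Delta:=\frac{\kappa r^2}{3000}=\frac{ct^2}{k^2}.\tag{14}
$$

**Step 4: exact local information.** Any query, even of the kind in statement 3, reveals at most one coordinate of $\theta$. Suppose $N\ge2n$, and draw $\theta$ and $s$ independently and uniformly. With probability at least $1/2$ the sign $\theta_s$ is unseen, so $\widehat\theta_s\ne\theta_s$ with probability at least $1/4$. By (14), some fixed pair $(\theta,s)$ has expected excess risk at least $\Delta/4$. Taking $t=(2n)^{-1/k}$ proves statement 3.

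**Step 5: noisy evaluations.** Suppose $t\le k^{-1/2}$. Then $r\le1/9$, so $B_\theta$ is supported in $[-1,1]^k$.

For $x$ in this cube, $H_x(Z)$ has density $p=(\phi\circ h)\,h'$, where $h=H_x^{-1}$. The function $h$ is the identity outside $(0,1)$, and it satisfies $\frac23\le h'\le2$, $|h''|\le Ck$ and $|h'''|\le Ck^2$. Hence $|(\log p)''|\le Ck^2$. Since $\int p'=0$, Taylor's formula shows that the Kullback–Leibler divergence between $p$ and its translate by $a$ is at most $Ck^2a^2$.

Let $\theta^s$ be $\theta$ with coordinate $s$ flipped, and let $\mathbf P_\theta$ be the law of the learner's history. The flip affects only queries with $\|x-s\|<r$, where it translates $3L_\theta$ by at most $\kappa r^2$. Each such query contributes at most $Ct^4$ to the divergence. By the chain rule and disjointness of the balls,
$$
\operatorname*{avg}_{\theta,s}\ \mathrm{KL}(\mathbf P_{\theta^s}\,\|\,\mathbf P_\theta)\le\frac{Ct^4n}{N}\le Cnt^{k+4}.\tag{15}
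$$

**Step 6: choosing the scale.** Let $c_1\le1/16$ be a small constant. Take $t=c_1(\log n/n)^{1/(k+4)}$ for statement 1, and $t=c_1n^{-1/(k+4)}$ for statement 2.

If $t>k^{-1/2}$, then in either case $\sqrt n\le n/\log n\le k^{(k+4)/2}$, so $\log n\le5k^2$. It follows that
$$
N\ge k^{-2}t^{-(k+4)}\ge\frac{16^{k+4}n}{5k^4}\ge2n,
$$
and Step 4 gives the required bound. We may therefore assume that (15) holds.

For statement 2, the right side of (15) is at most $Cc_1\le1/2$. Pinsker's inequality shows that the average probability of $\widehat\theta_s\ne\theta_s$ is at least $1/4$. The statement follows from (14).

For statement 1, suppose that $\mathbf P_\theta(\widehat\theta=\theta)\ge1/2$ for every $\theta$. Data processing for the event $\{\widehat\theta=\theta^s\}$ gives
$$
\mathrm{KL}(\mathbf P_{\theta^s}\,\|\,\mathbf P_\theta)\ge\frac12\log\frac1{\mathbf P_\theta(\widehat\theta=\theta^s)}-\log2 .
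$$
For fixed $\theta$ these events are disjoint. By Jensen's inequality, the left side of (15) is thus at least $\frac12\log N-\log2$. Since $\log N\ge k\log(1/t)\ge\log16+\frac1{10}\log n$, it is at least $\frac1{20}\log n$. The right side of (15) is at most $Cc_1\log n$, which is a contradiction for small $c_1$.

Hence, for some $\theta$, at least one sign is wrong with probability at least $1/2$. By (14), $\mathcal E(n)\ge\Delta/2$. ∎
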